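# A Tight Pass–Memory Trade-off for Separable Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable Non-negative Matrix Factorization asks for $k$ rows of a matrix, the anchors, whose convex hull contains all other rows. The divide-and-conquer algorithm and its quantum and quantum-inspired versions look for them in one batch of projections, under extra assumptions on the data. We ask what $p$ rounds of inspection can achieve without these assumptions. For every fixed $p$ and anchors of condition number at most $\chi\le\sqrt k$, the optimal memory of a $p$-pass algorithm is $\exp(\chi^{2/p})$, up to a factor $O_p(\log k)$ in the exponent. In particular, $\exp(\Omega_p(k^{1/p}))$ bits can be necessary, and polynomial memory requires $\Omega(\sqrt{\log k})$ passes. If slightly negative mixing coefficients are allowed, the trade-off is tight up to polylogarithmic factors in the exponent for all $p\le\log k$, and quasi-polynomial memory requires exactly $\Theta(\log k/\log\log k)$ passes.

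## 1 Introduction

In Non-negative Matrix Factorization (NMF), a matrix $A\in\mathbb R_{\ge0}^{m\times n}$ is to be written as a product of two non-negative factors of inner dimension $k$. The problem is NP-hard [Vav09]. It becomes tractable under the *separability assumption* [DS04, AGKM12], which says that $A=FA_R$ for some $F\ge0$ and some set $R$ of $k$ rows, called anchors.

After $\ell_1$-normalization, the anchors are the vertices of a simplex containing the data. The answer is therefore short even when $m$ is huge, and every linear projection of the data is maximized at an anchor. This suggests that a few well-designed looks at the matrix should reveal all anchors. We study how far this is true: *how much must an algorithm remember if it may inspect the data only $p$ times?*

### 1.1 Related work

The algorithm of [AGKM12] solves a linear program for each row. The Successive Projection Algorithm [GV14] stores only $k$ rows, but spends one pass on each anchor.

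Divide-and-Conquer Anchoring [ZBT13] instead takes $O(k\log k)$ random projections $A\beta$ at once. A quantum version appears in [DLL+18]. Chen, Li, Sun, Yuan and Zhang [CLS+19] dequantize it, locating the extreme entry of $A\beta$ by $\ell_2$-sampling. Their analysis assumes that each anchor wins a random projection with probability $\Omega(1/k)$, and that the winner leads by a noticeable gap. The one-pass method of [DS15] likewise depends on the smallest winning probability. For well-separated polytopes, [BKK23] bounds the number of random directions needed. The one-pass method of [BLRG14] streams along the other dimension, with memory quadratic in the number of candidate anchors.

On the negative side, [BBK+18] gives one-pass impossibility results for approximate convex hulls, and [AS15] uses nearly orthogonal vectors to prove one-pass lower bounds for high-dimensional extent problems. The closest work in technique is [CW16], which embeds tree pointer jumping into set cover by nesting sets with small intersections. We borrow this plan. The new difficulty is the separability promise: all rows on the wrong branches of the tree must lie exactly inside the simplex spanned by the right branch, although they are written down without knowing that branch.

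We meet the promise with a family of nested simplicial cones. It shows that every $p$-pass algorithm needs $\exp(k^{1/p}/2^{O(p)})$ bits, even on polynomially conditioned matrices. Hence no choice of directions, and no bounded number of adaptive rounds, removes the assumptions from the scheme of [CLS+19]. A simple multi-round version of that scheme matches the exponent. We are not aware of an earlier published multi-pass lower bound for separable NMF.

### 1.2 Organizations

Section 2 fixes the model. Section 3 describes the hard instances, states the main theorem and proves its lower bound. Section 4 gives the matching algorithm, Section 5 treats signed coefficients, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$. Rows of $A$ are written as column vectors. Inequalities and absolute values of matrices are entrywise, and $\preceq$ is the semidefinite order. For a matrix $M$, $\|M\|_1$ is its largest absolute column sum, and $\kappa(M)$ is the ratio of its extreme non-zero singular values. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $[\mathcal E]$ for the indicator of a condition $\mathcal E$. As in [CLS+19], $\mathcal D_v(i)=v_i^2/\|v\|^2$. We assume $k\ge2$.

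**Definition 1 (Separable Matrix).** A non-negative matrix $A$ of rank $k$ with $\ell_1$-normalized rows is *separable* if all its rows are convex combinations of $k$ rows $w_1,\dots,w_k$, indexed by a set $R$. Its *anchor condition number* is
$$\chi(A)=\max_j\|w_j\|\big/\sigma_{\min}(A_R).$$

This is the parameter used in the analysis of successive projection [BG24]. It satisfies $1\le\chi(A)\le\kappa(A_R)$.

### 2.2 Streaming Model

A $p$-pass algorithm reads the rows $p$ times in a fixed order and carries at most $S$ bits from one row to the next. Computation and read-only randomness are free. At the end it must output a valid set $R$ with probability at least $2/3$. The state of each of our algorithms is a list of rows with their indices, so we report upper bounds as numbers of stored rows.

### 2.3 Pointer Jumping in Streaming Model

Consider the complete $N$-ary tree of depth $p$. Each internal node holds a pointer to one of its children, and each leaf holds a bit. The *answer* is the bit reached from the root. There is one player for each depth, who sees the nodes at that depth. In a round, the players broadcast one message each, in order from the leaves to the root.

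**Theorem 1 (Tree Pointer Jumping, [CCM08]; see [CW16, Theorem 3.2]).** Every public-coin protocol with $p$ rounds that outputs the answer with probability at least $2/3$ needs $\Omega(N/p^2)$ bits in some round.

**Lemma 1.** Suppose each node is assigned a fixed number of rows that depend only on its address and its pointer or bit. List the rows by decreasing depth and append some fixed rows. If every correct output on this stream determines the answer, then a $p$-pass algorithm needs $S=\Omega(N/p^3)$.

*Proof.* Each player runs the algorithm on his own rows and broadcasts its state. A pass is one round of at most $(p+1)S$ bits, and the last player decodes the answer. ∎

## 3 Hiding Anchors in Nested Cones

### 3.1 Description of Construction

We construct cones and normalize the rows at the end. The basic step places $N$ copies of a space inside a space only $D+1$ times larger, by maps $E_1,\dots,E_N$. A set of *selector* rows $T_b$ activates copy $b$: modulo the selectors, copy $b$ is seen unchanged and the other copies almost vanish.

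Almost is not enough, since the remainder may have negative coefficients. We therefore maintain a public *cover* matrix $B$, whose columns lie well inside every possible cone. The quotient adds a little of $B$ to the inactive copies and nothing to the active one.

**Sets.** Fix $p$ and an even $D\ge4$. Put $s=D/2$, $\varepsilon=128^{-p}$ and $N=\lfloor\exp(\varepsilon^2D/8)\rfloor$. Choose $s$-element sets $U_1,\dots,U_N\subseteq[D]$ with
$$\big|\,2|U_b\cap U_c|/s-1\,\big|\le\varepsilon\qquad(b\ne c).\tag{1}$$
They exist because, by Hoeffding's inequality, two random $s$-sets violate (1) with probability at most $2\exp(-\varepsilon^2D/4)$.

**Spaces and covers.** Let $V_0=\mathbb R^2$ and $V_h=\mathbb R^{D+1}\otimes V_{h-1}$, of dimension $k_h=2(D+1)^h$. A vector $z\in V_h$ consists of blocks $z_0,z_1,\dots,z_D\in V_{h-1}$. Define
$$u=\Big(\tfrac{15}8,\tfrac1s,\dots,\tfrac1s\Big)^T\in\mathbb R^{D+1},\qquad J=\tfrac14\Big(u\mathbf 1^T+\tfrac1{16}I\Big),$$
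$$B_0=\tfrac12\mathbf 1\mathbf 1^T,\qquad B_h=J\otimes B_{h-1},\qquad \rho_h=4\cdot128^h.$$
Since $\mathbf 1^Tu=31/8$, we have $J^2\le J$, $J\ge I/64$ and $\|J\|_1\le1$. Hence
$$B_h^2\le B_h,\qquad B_h\ge I/\rho_h,\qquad \|B_h\|_1\le1.\tag{2}$$

**Copies and selectors.** Fix $h\ge1$ and write $B=B_{h-1}$. For $b\in[N]$, define $E_b:V_{h-1}\to V_h$ and $P_b:V_h\to V_{h-1}$ by
$$(E_bx)_0=\Big(I+2B+\tfrac18B^2\Big)x,\qquad (E_bx)_i=\frac{[i\in U_b]\,x+Bx}{s}\quad(i\in[D]),$$
$$P_bz=2\sum_{i\in U_b}z_i+\frac18B\sum_{i\in[D]\setminus U_b}z_i-z_0 .$$
The matrix $T_b$ has one column for each $i\in[D]$ and $j\in[k_{h-1}]$. This column has $z_i=e_j$. It has $z_0=2e_j$ if $i\in U_b$, and $z_0=\frac18Be_j$ otherwise. Its other blocks are zero.

Both $E_b$ and $T_b$ are non-negative, and $P_bT_b=0$. We omit $h$ from the notation, as it is determined by the dimensions.

**Frames.** The *frames* of height $0$ are
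$$W^{(0)}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad W^{(1)}=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
The frames of height $h$ are the square matrices $[\,E_bW\mid T_b\,]$, where $b\in[N]$ and $W$ is a frame of height $h-1$.

**The stream.** For a node $v=(b_1,\dots,b_d)$, let $E_v=E_{b_1}\cdots E_{b_d}:V_{p-d}\to V_p$. Define the padding vectors $g_j=2B_p\mathbf 1+e_j/\rho_p$ for $j\in[k_p]$. Given a pointer jumping input and $k\ge k_p$, form the following rows.

1. A leaf $v$ with bit $\beta$ contributes the two columns of $E_vW^{(\beta)}$ and two copies of $g_1$. The copies come first if and only if $\beta=1$.
2. An internal node $v$ with pointer $c$ contributes the columns of $E_vT_c$.
3. Let $m_0$ be the number of rows so far. Extend all vectors by zeros to length $k$, and append $m_0$ copies of each of $g_1,\dots,g_{k_p},e_{k_p+1},\dots,e_k$.

Finally, normalize all rows in $\ell_1$. The columns contributed by the root-to-leaf path, without the copies of $g_1$, form a frame of height $p$. We call it the *true frame*.

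### 3.2 Analysis

**Theorem 2 (Main Result).** There is an absolute constant $C$ such that the following hold.

**(a)** Let $p\ge1$ and $\chi\le\sqrt k$ satisfy $\chi^{2/p}\ge C^p$. Every $p$-pass algorithm for separable matrices with $k$ columns and $\chi(A)\le\chi$ needs
$$S\ge\exp\big(\chi^{2/p}/C^p\big).$$
This holds even if $\kappa(A)=O(k^3)$, $\log m=O(k)$, and the entries are rationals with $O(\log^2k)$ bits. It also holds if, instead of $R$, the algorithm outputs $k$ vectors that match the anchors within $\ell_1$-distance $C^{-p}$.

**(b)** For all $p$ and $n$, given any $\chi\ge\chi(A)$, the anchors can be found in $p$ passes with $k^{O(\chi^{2/p})}$ stored rows.

**(c)** Given $0<\sigma\le\sigma_{\min}(A_R)$, put $\ell=\log(2/\sigma)$. For $p\ge2$, the anchors can be found in $p$ passes with $k^{O((k\ell)^{1/(p-1)})}+O(k\ell)$ stored rows.

For fixed $p$, parts (a) and (b) determine $\log S$ up to a factor $O(\log k)$. Part (c) shows that worse conditioning costs only one more pass, apart from the factor $\ell$. We prove (a) here, and (b) and (c) in Section 4.

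#### Correctness

We first compute coordinates in a frame. Next we show that the cover lies inside every cone, and then that the inactive copies do too. In Lemmas 2–4, $W'=[E_bW\mid T_b]$ is a frame of height $h\le p$, and we write $Y=W^{-1}$, $B=B_{h-1}$ and $\rho=\rho_{h-1}$.

**Lemma 2 (Coordinates).** For $b,c\in[N]$ and $\theta=|U_b\cap U_c|/s$,
$$P_bE_c=(2\theta-1)I+\tfrac18(1-\theta)B.\tag{3}$$
Every frame is invertible. The coordinates of $z$ in $W'$ are the *inner coordinates* $YP_bz$ and the *selector coordinates* $z_i-(E_bP_bz)_i$, $i\in[D]$.

*Proof.* The blocks of $E_cx$ sum to $\theta x+Bx$ over $U_b$, and to $(1-\theta)x+Bx$ over $[D]\setminus U_b$. Substituting into $P_b$ gives (3). In particular $P_bE_b=I$.

Thus $z-E_bP_bz\in\ker P_b$. A vector in this kernel is determined by its blocks $1,\dots,D$, so it equals the combination of the columns of $T_b$ whose coefficients are those blocks. By induction $W$ is invertible, so $E_bP_bz=(E_bW)(YP_bz)$. The columns of $W'$ therefore span $V_h$. ∎

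**Lemma 3 (Cover).** Every frame $W'$ of height $h$ satisfies $W'^{-1}B_h\ge|W'^{-1}|/\rho_h$. The same holds at height $0$.

*Proof.* At height $0$, all entries of $W^{-1}B_0$ equal $1/2$ for $W^{(0)}$ and $1/6$ for $W^{(1)}$. The entries of the two inverses are at most $1$ and $2/3$ in absolute value. So the claim holds with $\rho_0=4$.

For the inductive step, fix a column $(a,j)$ with $a\in\{0,\dots,D\}$, and let $y=Be_j$. By (2) and induction,
$$By\le y,\qquad e_j\le\rho y,\qquad |Y|e_j\le\rho Yy,\qquad YBy\ge0.$$
The corresponding column of $4B_h$ is $u\otimes y+\frac1{16}e_a\otimes y$. We bound the coordinates of three vectors, using Lemma 2 and $E_b\ge0$.

* We have $P_b(u\otimes y)=(y+By)/8\le y/4$. So $u\otimes y$ has inner coordinates at least $Yy/8$. Its $i$th selector block is at least $y/(2s)$.
* The vector $P_b(e_a\otimes y)$ is $-y$, $2y$ or $By/8$. So $e_a\otimes y$ has inner coordinates at least $-Yy$. Its $i$th selector block is at least $[a=i]y-4y/s$.
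* The vector $P_b(e_a\otimes e_j)$ is $-e_j$, $2e_j$ or $y/8$, each at most $2\rho y$ in absolute value. So the inner coordinates of $e_a\otimes e_j$ are at most $2\rho Yy$ in absolute value. Its $i$th selector block is at most $\rho[a=i]y+4\rho y/s$ in absolute value.

By the first two items, the column of $4B_h$ has inner coordinates at least $Yy/16$, and $i$th selector block at least $[a=i]y/16+y/(4s)$. These dominate the bounds in the third item divided by $32\rho$. Dividing by $4$ proves the claim with $\rho_h=128\rho$. ∎

**Lemma 4 (Inactive Copies).** Let $c\ne b$ and $x\ge0$. Then all coordinates of $E_cx$ in $W'$ are non-negative. For $i\in U_c$, the $i$th selector block is at least $x/s$.

*Proof.* Let $H=P_bE_c$. By (1), $|2\theta-1|\le\varepsilon\le1/(32\rho)$, so $1/4\le1-\theta\le3/4$. By (3), Lemma 3 and (2),
$$YH\ge\frac{YB}{32}-\frac{|Y|}{32\rho}\ge0,\qquad H\le\frac B{32}+\frac{3B}{32}=\frac B8 .$$
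The first inequality shows that the inner coordinates $YHx$ are non-negative. The second gives $(E_bHx)_i\le Bx/(4s)$. Hence the $i$th selector block is at least $([i\in U_c]x+\frac34Bx)/s$. ∎

**Lemma 5 (Norms).** A frame $W$ of height $h$ has columns of $\ell_1$-norm between $1$ and $3\cdot7^h$, and $\|W^{-1}\|_1\le8\cdot2^h$.

*Proof.* The columns of $W^{(0)}$, $W^{(1)}$ and $T_b$ have norms in $[1,3]$. For $x\ge0$ we have $\|x\|_1\le\|E_bx\|_1\le7\|x\|_1$. This proves the first claim.

Next, $\|P_b\|_1\le2$, and the blocks $1,\dots,D$ of $E_b$ together have norm at most $3$. Lemma 2 gives $\|W'^{-1}\|_1\le2\|W^{-1}\|_1+7$. At height $0$ the norm is $1$, and the second claim follows. ∎

**Lemma 6.** Put $\Gamma=24\cdot14^p$. The stream is a separable matrix whose anchors are the normalized columns of the true frame together with $e_{k_p+1},\dots,e_k$. Moreover:

1. $\chi(A)\le\Gamma\sqrt{k_p}$;
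2. every valid $R$ determines the answer;
3. any list matching the anchors within $\ell_1$-distance less than $1/(4\Gamma)$ determines the answer.

*Proof.* Let $W$ be the true frame, with path $(b_1,\dots,b_p)$.

Before normalization, a column contributed by a node off the path has the form
$$x=E_{b_1}\cdots E_{b_d}E_cx',\qquad c\ne b_{d+1},\quad x'\ge0,\quad\|x'\|_1\ge1.$$
By Lemma 2, applying a map $E_{b_i}$ from the path only pads the coordinate vector with zeros. So Lemma 4 gives $W^{-1}x\ge0$. It also gives $s\ge2$ disjoint blocks of coordinates, each of mass at least $1/s$. Therefore
$$\|W^{-1}x-\lambda e_j\|_1\ge\tfrac12\qquad\text{for all }j\text{ and all }\lambda\in\mathbb R.\tag{4}$$
For the padding, Lemma 3 gives $W^{-1}g_j\ge|W^{-1}|\mathbf 1/\rho_p$, which is positive in every coordinate.

Thus all these rows lie in the cone of $W$, and none lies on an extreme ray. After normalization, non-negative combinations become convex combinations. This proves separability.

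For item 1, let $\widehat W$ be the normalized frame. Lemma 5 gives $\|\widehat W^{-1}\|_1\le\Gamma$, so $\sigma_{\min}(\widehat W)\ge1/(\Gamma\sqrt{k_p})$. All rows have Euclidean norm at most $1$.

For item 2, $R$ contains exactly two positions among the rows of the leaves. They belong to the true leaf, and their place among its four rows reveals its bit.

For item 3, take an input with answer $0$ and true frame $W$, and an input with answer $1$ and true leaf $v'$. The vector $x=E_{v'}W^{(1)}e_1$ is, after normalization, an anchor of the second input. It satisfies (4). If the two true leaves differ, this follows from the argument above. If they coincide, then $W^{-1}x=(2,1,0,\dots,0)^T$.

By Lemma 5, $x/\|x\|_1$ is at distance at least $1/(2\cdot8\cdot2^p\cdot3\cdot7^p)=1/(2\Gamma)$ from every anchor of the first input. No list can match both inputs. ∎

#### Complexity and Success Probability

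*Proof of Theorem 2(a).* Let $D$ be the largest even integer with $2(D+1)^p\Gamma^2\le\chi^2$. Then $k_p\le k$, and $\chi(A)\le\chi$ by Lemma 6. Since $2\Gamma^2\le2^{18p}$, for large $C$ we obtain
$$D\ge\chi^{2/p}/2^{19},\qquad \ln N\ge\chi^{2/p}/2^{14p+23}.$$
By Lemmas 1 and 6, success probability $2/3$ requires $S=\Omega(N/p^3)$, for either form of output. This is at least $\exp(\chi^{2/p}/C^p)$ when $C$ is large.

It remains to check the side conditions. We have $\log m=O(p\ln N+\log k)=O(k)$, because $pD\le k$.

The entries of each $B_h$, $E_b$ and $T_b$ have a common denominator $(64s)^{O(p)}=k^{O(1)}$. Every row is obtained from at most $p+1$ such factors and one normalization. So its entries have $O(p\log k)=O(\log^2k)$ bits.

Finally, put $f=2B_p\mathbf 1$. The padding matrix $f\mathbf 1^T+I/\rho_p$ has inverse
$$\rho_p\Big(I-\frac{f\mathbf 1^T}{1/\rho_p+\|f\|_1}\Big),$$
of $\ell_1$-norm at most $2\rho_p$. Its columns have norm at most $2k+1$. The $m_0$ copies of the padding therefore give $\sigma_{\min}(A)=\Omega(\sqrt{m_0}/(\rho_pk^{3/2}))$, while $\sigma_{\max}(A)\le\sqrt{m_0(k+1)}$. As $\rho_p\le C^p\le k$, we get $\kappa(A)=O(k^3)$. ∎

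**Corollary 1.** An algorithm with memory $\mathrm{poly}(k,\kappa(A),\log(mn))$, or even quasi-polynomial in these quantities, needs $\Omega(\sqrt{\log k})$ passes.

*Proof.* Take $\chi=\sqrt k$ and $p=\lfloor c\sqrt{\log k}\rfloor$ for a small constant $c$. Then $k^{1/p}/C^p=\exp(\Omega(\sqrt{\log k}))$, which exceeds every power of $\log k$. ∎

The bound also applies to the divide-and-conquer scheme. A *selection query* specifies a function $\psi(i,a)$. It returns the first index $i$ maximizing $\psi(i,A_{(i)})$, together with that row. Reading a row and finding the exact extreme entry of $A\beta$ are selection queries. So is sampling from $\mathcal D_{A\beta}$: take $\psi(i,a)=\langle a,\beta\rangle^2/\xi_i$ with independent exponential variables $\xi_i$.

**Corollary 2.** Suppose $k^{1/r}\ge C^r$. An algorithm that finds the anchors using $r$ adaptive rounds of $q$ selection queries has $q\ge\exp(k^{1/r}/C^r)/k^{O(1)}$.

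*Proof.* A round can be simulated in one pass by keeping the current maximizer for each query. On the hard instances, all answers together occupy $rq\,k^{O(1)}$ bits. ∎

## 4 Repeated Anchors Seeking Algorithm

### 4.1 Description of Algorithm

The algorithm alternates the batches of [ZBT13, DS15] with the orthogonal projections of [NB05, GV14]. Its ingredients are standard; its role is to show that the exponent in Theorem 2(a) is the right one.

> **Algorithm 1 (Repeated Anchors Seeking).**
> **Input:** the stream, $k$, $p$ and a bound $\chi\ge\chi(A)$.
> 1. Set $R=\emptyset$, $L=(2\chi)^{2/p}$ and $q=\lceil(4k)^{12L}\rceil$.
> 2. Repeat $p$ times, stopping when $|R|=k$:
>    * Let $\Pi$ be the orthogonal projector onto the complement of the span of $A_R$.
>    * Draw $q$ independent standard Gaussian vectors $\beta$.
>    * In one pass, keep for each $\beta$ a row $a$ maximizing $|\langle\beta,\Pi a\rangle|$.
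>    * Add these rows to $R$, ignoring repetitions up to sign.
> 3. Return $R$.

### 4.2 Analysis

We use only that the anchors are linearly independent and that each row is $\sum_jf_jw_j$ with $\|f\|_1\le1$. The projections of the missing anchors are linearly independent. So for almost every $\beta$, exactly one anchor maximizes $|\langle\beta,\Pi w_j\rangle|$, and the row kept is this anchor up to sign. Call it the *winner*.

The next lemma uses a Gaussian small-probability argument similar to that of [BKK23].

**Lemma 7.** Let $r=\max_j\|\Pi w_j\|>0$ before a pass. With probability at least $1-ke^{-\sqrt q}$, after the pass every anchor is within distance $r/\sqrt L$ of the span of $A_R$.

*Proof.* Let $\mathcal J$ be the set of anchors that win with probability at least $q^{-1/2}$. With the stated probability, the pass finds all of them. Let $X=\mathrm{span}\{\Pi w_j:j\in\mathcal J\}$.

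Suppose that some anchor has $\Pi w=x+y$ with $x\in X$, $y\perp X$ and $\|y\|>r/\sqrt L$. Put $t=\sqrt{2\ln(4k)}$. With probability at least $1/2$, we have $|\langle\beta,\Pi w_j\rangle|\le rt$ for all $j\in\mathcal J$.

This event and $\langle\beta,x\rangle$ depend only on the projection of $\beta$ onto $X$, which is independent of $\langle\beta,y\rangle$. Conditioned on that projection, we have $|\langle\beta,\Pi w\rangle|>rt$ with probability at least
$$\Pr\big[\mathcal N(0,1)>t\sqrt L\big]\ge\tfrac13e^{-2t^2L}=\tfrac13(4k)^{-4L}.$$
So the winner lies outside $\mathcal J$ with probability at least $(4k)^{-4L}/6$. By the definition of $\mathcal J$, that probability is at most $kq^{-1/2}\le k(4k)^{-6L}$. This is a contradiction. ∎

*Proof of Theorem 2(b).* At most $k$ passes are executed, since each finds a new anchor. So Lemma 7 holds in all of them with probability at least $1-k^2e^{-\sqrt q}>2/3$.

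After $p$ passes, every anchor is within $\max_j\|w_j\|/(2\chi)$ of the span of those found. This is less than the smallest singular value of the anchor matrix, whereas a missing anchor would be at least that far away. The algorithm stores $q+k=k^{O(\chi^{2/p})}$ rows. ∎

*Proof of Theorem 2(c).* We spend the first pass on online leverage-score selection, as in [WY22]. Start with $G=\sigma^2I$. Whenever a row satisfies $a^TG^{-1}a>1$, store it and add $aa^T$ to $G$.

Each addition at least doubles $\det G$. If $t$ rows are stored, then $2^t\le(1+t/(k\sigma^2))^k$, so $t=O(k\ell)$. At the end, every row satisfies $\|G^{-1/2}a\|\le1$.

Let $W$ have the anchors as columns. On their span, which $G$ preserves, we have $\sigma^2I\preceq WW^T$. Every row $a=Wf$ satisfies $aa^T\preceq WW^T$, since $\|f\|\le1$. Hence $G\preceq(1+t)WW^T$ on that span, and $W^TG^{-1}W\succeq I/(1+t)$.

The rows $G^{-1/2}a$ therefore have anchor condition number at most $\sqrt{1+t}$. Run Algorithm 1 on them for the remaining $p-1$ passes. ∎

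For a separable matrix, $\sigma=1/(\kappa(A)\sqrt{mn})$ is always admissible. So $O(\log k+\log\ell)$ passes suffice with memory polynomial in $k$, $\log\kappa(A)$, $\log m$ and the size of a row.

## 5 Signed Coefficients

The factor $C^p$ in Theorem 2(a) comes from the cover, which is needed to keep every coefficient non-negative. If a little negativity is allowed, this factor becomes polynomial in $p$.

**Definition 2.** A non-negative matrix of rank $k$, with rows of $\ell_1$-norm at most $1$, is *$\eta$-signed separable* if it has $k$ rows $w_j$ such that every row is $\sum_jf_jw_j$ with $\|f\|_1\le1$ and $\sum_j\max(0,-f_j)\le\eta$.

The proofs in Section 4 apply to these matrices without change.

**Theorem 3.** There is a constant $c>0$ such that the following holds for all $p\ge1$ and $0<\eta\le1/2$. For $\eta$-signed separable matrices with $k$ columns and $\chi(A)\le14p\sqrt k$, every $p$-pass algorithm needs
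$$S=\Omega\Big(p^{-3}\exp\big(c\,\eta^2k^{1/p}/p^4\big)\Big).$$
This holds even for approximating the anchors within $\ell_1$-distance $1/(200p^2)$. Conversely, $\exp(O(k^{1/p}\log k))$ stored rows suffice.

*Proof.* The upper bound is Theorem 2(b), since $(14p)^{2/p}=O(1)$.

For the lower bound, put
$$\lambda=1-\frac1{2p},\qquad\gamma=\frac{\eta}{28p^2},\qquad t=\lceil2/\gamma\rceil.$$
The claim is trivial if $k^{1/p}<8t$. Otherwise, let $D=st$ be the largest multiple of $t$ with $2(D+1)^p\le k$. Then $D\ge k^{1/p}/4$.

Split $[D]$ into $s$ groups of size $t$, and form a set by choosing one random element from each group. By the Chernoff bound, two such sets share more than $\gamma s$ elements with probability at most $e^{-\gamma s/6}$. So there are $N=\lfloor e^{\gamma s/12}\rfloor$ sets $U_b$ of size $s$ with pairwise intersections at most $\gamma s$. Here $\gamma s=\Omega(\eta^2k^{1/p}/p^4)$.

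Use the spaces of Section 3.1, with base frames $W^{(0)}$ and $W^{(1)}/3$. Define
$$E_bx=\frac\lambda s\sum_{i\in U_b}e_i\otimes x,\qquad
\tau_i(x)=\begin{cases}\frac12(e_i+e_0)\otimes x,&i\in U_b,\\ e_i\otimes x,&i\in[D]\setminus U_b.\end{cases}$$
Let $T_b$ have the columns $\tau_i(e_j)$, and define frames as before. All columns are non-negative, with $\ell_1$-norm at most $1$. We have
$$e_0\otimes x=\frac2s\sum_{i\in U_b}\tau_i(x)-\frac{E_bx}\lambda,\qquad e_i\otimes x=2\tau_i(x)-e_0\otimes x\quad(i\in U_b).$$
So $W'=[E_bW\mid T_b]$ is invertible, and $\|W'^{-1}\|_1\le4+\|W^{-1}\|_1/\lambda$. The base inverses have norm at most $3$, and $\lambda^p\ge1/2$. Hence all frames of height at most $p$ have inverses of norm at most $2(3+4p)\le14p$.

Let $b'\ne b$, $x\ge0$ and $\|x\|_1\le1$. Then
$$E_{b'}x=\frac\lambda s\sum_{i\in U_{b'}\setminus U_b}\tau_i(x)+z,\qquad\|z\|_1\le\gamma .$$
The sum has non-negative coordinates of total mass at most $\lambda$. The coordinates of $z$ have norm at most $14p\gamma=\eta/(2p)$. Thus the coordinate vector $f$ of $E_{b'}x$ has negative mass at most $\eta$, and $\|f\|_1\le1-1/(4p)$.

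Build the stream as in Section 3.1, with zero vectors in place of the $g_j$ and without normalizing. Maps along the true path again only pad coordinates with zeros. So the matrix is $\eta$-signed separable, and $\chi(A)\le14p\sqrt k$. No row off the path is an anchor, so $R$ determines the answer.

For the approximate version, take the vector $x$ from the proof of Lemma 6(3). Its coordinates in the other frame either have norm at most $1-1/(4p)$ or equal $(2/3,1/3,0,\dots,0)$. In both cases they are at distance at least $1/(4p)$ from every $e_j$. So $x$ is at distance at least $1/(56p^2)$ from every anchor of the other input. Lemma 1 completes the proof. ∎

**Corollary 3.** Fix $a>1$. Consider $(1/\log k)$-signed separable matrices with $\chi(A)\le k$ whose rows and indices take $k^{O(1)}$ bits. With memory $\exp((\log k)^a)$, the optimal number of passes is $\Theta_a(\log k/\log\log k)$.

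*Proof.* For $p\le\log k$, the instances of Theorem 3 belong to this class, and they force $k^{1/p}\le(\log k)^{O_a(1)}$. Conversely, apply Theorem 2(b) with the least $p$ such that $k^{2/p}\le(\log k)^{(a-1)/2}$. ∎

Deleting the negative coefficients moves each row by at most $\eta$ in $\ell_1$. The lower bound of Theorem 3 therefore also applies to near-separable NMF with sub-stochastic coefficients and $\ell_1$-noise $\eta$.

## 6 Conclusion

For a fixed number $p$ of passes and $\chi\le\sqrt k$, finding anchors costs memory exponential in $\chi^{2/p}$. No streaming method improves on the exponent achieved by repeated random projections.

Two gaps remain. For polynomially conditioned anchors with $\chi$ well above $\sqrt k$, our bounds differ by one pass. For exactly non-negative coefficients and polynomial memory, the number of passes lies between $\Omega(\sqrt{\log k})$ and $O(\log k)$. By Theorem 3, any algorithm with polynomial memory and $o(\log k/\log\log k)$ passes would have to use the exact non-negativity of the coefficients.
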